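# On the Price of Low-Moment Misspecification in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Yang showed that value-based and model-based reinforcement learning (RL) tolerate a misspecification error that is small only on average under every policy. If the first four moments of the error are at scale $\zeta$, both approaches lose about $\sqrt d\,\zeta$ per episode, where $d$ is the eluder dimension. We determine how far this moment condition can be relaxed. Two moments suffice for the factor $\sqrt d$, and for every order $p<2$ no algorithm attains it in either setting.

When only the mean error is bounded, the optimal factor is $d^{1/2}$ for linear value classes, $d^{3/4}$ for general value classes, and $d$ for general model classes, up to logarithms and powers of the horizon. For a value class $\mathcal F$ with $\log|\mathcal F|\le d$, the optimal factor is more precisely $d^{1/2}(\log|\mathcal F|)^{1/4}$. Our lower bounds hold at horizon three, and an elimination algorithm with polynomial sample complexity matches them for the mean error.

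## 1 Introduction

An RL agent that uses function approximation pays for the error of its function class, and it usually pays more than the error itself. Even for linear bandits, a uniform error $\zeta$ forces a loss of about $\sqrt d\,\zeta$ on any learner with polynomially many samples (Du et al., 2020a; Lattimore et al., 2020). We call the ratio of this loss to $\zeta$ the *amplification*.

Li and Yang (2023) replaced the uniform error by *locally bounded misspecification* (LBM), which controls four moments of the error under each policy's state-action distribution. They obtained amplification $\sqrt d$ for value classes and model classes of eluder dimension $d$. Under their assumption, nonlinear classes are as robust as linear ones, and models are as robust as values.

They regard the number of moments as a minor matter, since a bounded error with a small mean has small higher moments. Quantitatively, however, that conversion replaces $\zeta$ by $\zeta^{1/4}$. The mean is the natural measure for a class that fails completely with probability $\zeta$. This raises two questions: *"How many moments does the factor $\sqrt d$ require?"* and *"With fewer moments, are the different kinds of function approximation still equally robust?"*

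In this paper we answer both. Define the *amplification exponent* as the infimum of all $\alpha$ for which some algorithm has expected regret
$$
\widetilde O\big(\mathrm{poly}(H)\,d^{\alpha}K\zeta\big)+\mathrm{poly}(d,H)\,K^{1-c}
$$
for some $c>0$, over $K$ episodes of length $H$. When the $p$-th moment of the error is at most $\zeta^p$, the exponents are as follows.

| Class | $p=1$ | $1<p<2$ | $p\ge2$ |
|---|---|---|---|
| Linear value class | $1/2$ | $1/2$ | $1/2$ |
| General value class | $\mathbf{3/4}$ | in $\big[\frac{3p}{8p-4},\frac{p+2}{4p}\big]$ | $1/2$ |
| General model class | $\mathbf 1$ | $1/p$ | $1/2$ |

The lower bound $1/2$ is the classical one. To our knowledge, the lower bounds above $1/2$ and the upper bound $3/4$ are new. One entry remains an interval. Its length is below $0.03$, and it lies strictly above $1/2$.

The exponent $3/4$ comes from two effects that multiply. A hypothesis can hide among the states, by living on a small set that only one policy reaches often. It can also hide among the actions at those states. We construct a sparse random class in which the two effects share the same eluder dimension, which a linear class cannot do. In the other direction, we show that the value-based assumption limits the first effect to $\sqrt{\log|\mathcal F|}$. The model-based assumption imposes no such limit.

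## 2 Related work

**Misspecified Bandit.** Lattimore et al. (2020), following Du et al. (2020a), construct linear features on $N$ actions for which a loss of order $\min\{1,\zeta\sqrt{d/\log N}\}$ cannot be avoided with $o(N)$ queries. In corrupted linear bandits, the coefficient of the total corruption is $d$ if the adversary is charged only for the actions played (Bogunovic et al., 2021; He et al., 2022). It is $\sqrt d$ if the adversary is charged for the worst action (Liu et al., 2024).

**RL with Function Approximations.** The two settings studied here are those of Wang et al. (2020) and Ayoub et al. (2020). Square-root amplification under uniform error was studied by Zanette et al. (2020) and Du et al. (2020b). Agarwal et al. (2023) treated average-case error in linear MDPs, and Li and Yang (2023) treated general classes.

The closest guarantees in terms of absolute errors are the corruption bounds of Ye et al. (2023, 2024), which have coefficient $d$. The matching corruption lower bounds do not apply to LBM, where the environment is fixed and the error is constrained under all policies. Indeed, we obtain coefficients below $d$ for value classes.

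**Techniques.** Our algorithm follows the optimistic elimination scheme of Jiang et al. (2017). Its tests come from differences of hypotheses, as in Sun et al. (2019) and Amortila et al. (2024). Its optimism argument along the optimal policy is that of Li and Yang. Our instances use sets with small intersections (Nisan and Wigderson, 1994). They also use the known device of hiding a latent bit behind state labels that never repeat (Foster et al., 2022; Jia et al., 2024).

## 3 Preliminary

### 3.1 Episodic RL

An MDP has a countable state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, a transition kernel $P$, a deterministic reward $r\in[0,1]$, and a fixed initial state $s_1$. A policy is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$.

We write $V_h^\pi$ for its value, $V_h^*$ and $Q_h^*$ for the optimal values, and $PV(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}V(s')$. The law of $(s_h,a_h)$ under $\pi$ is $d_h^\pi$, and $d^\pi=\frac1H\sum_hd_h^\pi$. The regret is $\sum_{k\le K}(V_1^*-V_1^{\pi^k})(s_1)$.

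### 3.2 Function Approximation

**Value-based.** The learner is given a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H+1]$.

**Model-based.** The learner is given $r$ and a class $\mathcal P$ of kernels. Let $\mathcal V$ contain the optimal value functions of these models at all steps. In this case $\mathcal F$ denotes the class of functions $f_{P'}(s,a,V)=P'V(s,a)$ on $\mathcal S\times\mathcal A\times\mathcal V$, for $P'\in\mathcal P$.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathcal F-\mathcal F$ for the set of differences. The symbol $O$ hides absolute constants, and $\widetilde O$ also hides polylogarithmic factors.

## 4 Hard Instances with General Function Approximation

### 4.1 Generic Ingredient: Sparse Random Hypotheses

Fix $C\ge4$, $N\ge100$ and $\lambda\in(0,1/2]$, and put $n=\lceil24C^2\log N\rceil$. Draw sets $S_1,\dots,S_N\subseteq[n]$ by including each element independently with probability $1/C$. Using independent fair bits $e_{\theta,y,j}\in\{0,1\}$, define on $[n]\times[N]$
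$$
u_\theta(y,j)=\mathbf 1\{y\in S_\theta\}\cdot
\begin{cases}1,&j=\theta,\\ \lambda e_{\theta,y,j},&j\ne\theta.\end{cases}
$$
We fix the realization supplied by Lemma A.2 and reveal it to the learner. Its sets are nonempty and satisfy
$$
|S_j\cap S_\theta|\le \tfrac4C\,|S_j|\qquad(j\ne\theta).\tag{1}
$$

Both instances have $H=3$, action set $[N]$, and a gap parameter $\tau\in(0,1]$. The third state of an episode is $\mathsf{win}$ or $\mathsf{lose}$, and both move to $\mathsf{lose}$. The reward is $1$ at $\mathsf{win}$ and $0$ elsewhere.

### 4.2 Instance for Value-based Approximation

The middle states are pairs $(y,z)\in[n]\times[M]$, and we call $z$ the *label*. Fix $\rho\in[\tau\lambda,1/4]$. The environment is indexed by $\theta\in[N]$ and a hidden set $Z\subseteq[M]$ with $|Z|\le2\rho M$.

- At $s_1$, an action $j\ne\theta$ leads to a uniform state in $S_j\times[M]$. Action $\theta$ leads to a uniform state in $S_\theta\times([M]\setminus Z)$.
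- At $(y,z)$, action $j$ leads to $\mathsf{win}$ with probability
$$
\frac12+\frac\tau2\,u_\theta(y,j)\Big(1-\frac{\mathbf 1\{z\in Z,\ j\ne\theta\}}{\rho}\Big).\tag{2}
$$

The value (2) lies in $[0,1]$ because $\tau\lambda\le\rho$. The rare labels in $Z$ cancel, on average, the weak signal carried by the actions $j\ne\theta$.

Let $G=\lceil2/\zeta\rceil$ and $\Gamma=\{0,1/G,\dots,3\}$. The class $\mathcal F$ contains, for each $\theta\in[N]$, $w\in\Gamma^n$ and $v_0,v_1\in\Gamma$, the function
$$
\begin{aligned}
f(s_1,j)&=\frac1{|S_j|}\sum_{y\in S_j}w(y),&\qquad f(\mathsf{win},\cdot)&=1+v_0,\\
f((y,z),j)&=v_0+(v_1-v_0)\frac{1+\tau u_\theta(y,j)}2,& f(\mathsf{lose},\cdot)&=v_0.
\end{aligned}\tag{3}
$$

Up to logarithms, the eluder dimension will be $C^2+C/\lambda^2$. With $\rho=\tau\lambda$, the mean error will be about $\tau\lambda/C$. Taking $C=d^{1/2}$ and $\lambda=d^{-1/4}$ gives amplification $d^{3/4}$.

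### 4.3 Instance for Model-based Approximation

The middle states are pairs $(j,y)$ with $y\in S_j$. In every model and every environment, action $j$ at $s_1$ leads to $(j,y)$ with $y$ uniform in $S_j$. From $(j,y)$, under any action, the probability of $\mathsf{win}$ is
$$
\tau\mathbf 1\{y\in S_\theta\}\ \text{ in model }P_\theta,
\qquad
\tau\mathbf 1\{j=\theta\}\ \text{ in environment }\theta .
$$
The class is $\mathcal P=\{P_1,\dots,P_N\}$. The first transition is known and contributes nothing to the eluder dimension, so $C$ can be nearly as large as $d$.

## 5 Theoretical Analysis of the Hard Instances

**Definition (Eluder dimension; Russo and Van Roy, 2013).** Points $x_1,\dots,x_T$ form an *$\varepsilon$-eluder sequence* if for each $t$ some $g_t\in\mathcal F-\mathcal F$ satisfies
$$
\sum_{i<t}g_t(x_i)^2\le\varepsilon^2<g_t(x_t)^2 .
$$
We call $g_t$ a *witness*. The number $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of such a sequence at any scale $\varepsilon'\ge\varepsilon$. We put $\dim_E(\mathcal F)=\sup_{\varepsilon>0}\dim_E(\mathcal F,\varepsilon)$.

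In both theorems below, $p\in[1,2]$, $\zeta\in(0,1]$, and $d,K$ are positive integers. We write $\Lambda=\log(2dK/\zeta)$, and $c>0$ is an absolute constant. The algorithm may be randomized and may know all parameters.

### 5.1 Regret Lower Bound for Value Classes

**Assumption 1 (Value-based LBM of order $p$).** For every $V:\mathcal S\to[0,H]$ there is $f_V\in\mathcal F$ with
$$
\sup_\pi\mathbb E_{d^\pi}|f_V-r-PV|^p\le\zeta^p .
$$

**Theorem 1.** Let $\Lambda^2/c\le D\le d$. There is a class with $\dim_E(\mathcal F)\le d$ and $\log_2|\mathcal F|\le D$ such that every algorithm, on some MDP with $H=3$ satisfying Assumption 1, has expected regret at least
$$
cK\min\Big\{1,\ \frac{d^{1/2}D^{1/4}}{\Lambda^{3/2}}\,\zeta^{2-1/p}\Big\}.
$$

The proof is in Appendix A.

**Remark.** By Jensen's inequality, the assumption of Li and Yang is the case $p=4$. For $p=1$ and $D=d$, Theorem 1 gives regret $\widetilde\Omega(d^{3/4}K\zeta)$ for every $\zeta\le d^{-3/4}$.

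**Remark.** For general $p$, take $D=d$, $\zeta=d^{-3p/(8p-4)}$, and $K$ an arbitrarily large fixed power of $d$. The regret is then $\widetilde\Omega(K)$. Hence the exponent is at least $3p/(8p-4)$, which exceeds $1/2$ for all $p<2$.

### 5.2 Regret Lower Bound for Model Classes

**Assumption 2 (Model-based LBM of order $p$).** Some $\bar P\in\mathcal P$ satisfies, for all $V\in\mathcal V$,
$$
\sup_\pi\mathbb E_{d^\pi}|\bar PV-PV|^p\le\zeta^p .
$$

**Theorem 2.** Let $d\ge\Lambda/c$. There is a class of $100K$ models with $\dim_E(\mathcal F)\le d$ such that every algorithm, on some MDP with $H=3$ satisfying Assumption 2, has expected regret at least
$$
cK\min\{1,\ (d/\Lambda)^{1/p}\zeta\}.
$$

The proof is also in Appendix A.

**Remark.** As in the classical bandit lower bound, the number of actions grows with $K$. The guarantees of Li and Yang, and those of the next section, do not depend on the number of actions.

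## 6 An Elimination Algorithm for Low Moments

We now show that both theorems are tight for $p=1$, and that Theorem 2 is tight for all $p\in[1,2]$. By Lemma C.2 we may take the class to be finite. Put $\eta=H\zeta$ and
$$
\psi(v,e)=\operatorname{sign}(v)|v|^{p-1}e-\tfrac14|v|^p,\qquad \psi(0,e)=0 .
$$

A *candidate* specifies functions $Q_1,\dots,Q_H$, their greedy policy, and values $V_h=\min\{H,\max_aQ_h(\cdot,a)\}$, with $V_{H+1}=0$. In the value-based case it is any element of $\mathcal F^H$. In the model-based case it is a model together with its optimal $Q$-functions.

> **Algorithm 1.** For rounds $k=1,\dots,T$:
>
> 1. Select the surviving candidate with the largest $V_1(s_1)$. Call its policy $\pi^k$ and its values $V_h^k$.
> 2. Using fresh episodes, estimate every round-$k$ score of every candidate to within $\eta^p$.
> 3. Delete every candidate that has an estimated score above $5\eta^p$.
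>
> Evaluate $\pi^1,\dots,\pi^T$ to within $\zeta$ by Monte Carlo and return the best.

**Value-based scores.** There is one score for each $i\le k$, $h\in[H]$ and $g\in\mathcal F-\mathcal F$. Draw the step-$h$ state $s$ under $\pi^i$. Let $j\le k$ be the first index maximizing $|g(s,\pi_h^j(s))|$. Take $a=\pi_h^j(s)$ and $s'\sim P(\cdot|s,a)$. The score is
$$
\mathbb E\,\psi\big(g(s,a),\ Q_h(s,a)-r(s,a)-V_{h+1}(s')\big).
$$
Thus a test can choose a different earlier policy at each state. The proof of the exponent $3/4$ relies on this freedom.

**Model-based scores.** There is one score for each $h\in[H]$ and $g\in\mathcal F-\mathcal F$. Let $V=V_{h+1}^k$, and let $(s,a,s')$ be the step-$h$ transition under $\pi^k$. The score of $P'$ is
$$
\mathbb E\,\psi\big(g(s,a,V),\ P'V(s,a)-V(s')\big).
$$

**Theorem 3.** Let $p\in[1,2]$. For a suitable $T$, Algorithm 1 uses $\mathrm{poly}(d,H,1/\zeta,\log(1/\delta))$ episodes and, with probability at least $1-\delta$, returns an $\widetilde O(H^2\kappa\zeta)$-optimal policy in each of the following cases.

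- **(a)** Assumption 1 holds and $\dim_E(\mathcal F,\zeta)\le d$. Then $\kappa=d^{1/2}D^{\frac1{2p}-\frac14}$, where $D=\min\{d,1+\log_2|\mathcal F|\}$.
- **(b)** Assumption 2 holds and $\dim_E(\mathcal F,\zeta)\le d$. Then $\kappa=d^{1/p}$.
- **(c)** Assumption 1 holds and $\mathcal F\subseteq\{\langle w,\phi(\cdot)\rangle:\|w\|_2\le W\}$, with $\phi$ in the unit ball of $\mathbb R^d$. Then $\kappa=d^{1/2}$, and $W$ enters both bounds polylogarithmically.

The proof is in Appendix B.

**Remark.** Run the algorithm with $\delta=1/K$ and error parameter $\max\{\zeta,K^{-c'}\}$ for a small constant $c'>0$, and then commit to its output. The expected regret is $\widetilde O(H^2\kappa K\zeta)+\mathrm{poly}(d,H)K^{1-c'/2}$. This gives all upper bounds in the table, since an assumption of order $p\ge2$ implies the one of order $2$.

## 7 Conclusion

The four moments in the locally bounded misspecification assumption can be reduced to two without changing the amplification exponent, and no further. Under a bound on the mean error, linear value classes, general value classes and general model classes have optimal exponents $1/2$, $3/4$ and $1$.

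We have not determined the value-based exponent for $1<p<2$. Our algorithm serves to show tightness in $d$. It is not computationally efficient, it needs to know $\zeta$, and we have not optimized its horizon dependence or obtained a $\sqrt K$ statistical term.

## Appendix A. Analysis of the Hard Instances

### A.1 Eluder dimension of the random class

Let $u_1,\dots,u_N$ be functions from a finite set $\mathcal X$ to $\{0,\lambda,1\}$. Call $x_1,\dots,x_T$ *strong* if for each $t$ there is a combination $g_t=\alpha+\beta u_\theta+\beta'u_{\theta'}$, with $\theta\ne\theta'$, such that
$$
g_t(x_t)=1,\qquad |g_t(x_i)|\le\lambda/16\quad(i<t).
$$
The indices and coefficients may depend on $t$. A strong sequence has distinct points, and its subsequences are strong.

**Lemma A.1.** Let $u_1,\dots,u_N$ be independent random functions, $\ell\ge24$, and $\mathcal Q\subseteq\mathcal X^{2\ell}$. Suppose that for every sequence in $\mathcal Q$, every $\theta$ and every vector $v$,
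$$
\Pr\big[(u_\theta(x_i))_{i\le\ell}=v,\ \text{ and }u_\theta(x_i)\neq0\text{ for some }i\le2\ell\big]\le\varpi:=(N|\mathcal X|)^{-50}.
$$
Then, with probability at least $0.9$, no member of $\mathcal Q$ is strong.

*Proof.* Consider a strong sequence of length $2\ell$. Set to zero the coefficients of any function that vanishes on the whole sequence. Call an index *heavy at $t$* if its coefficient in $g_t$ exceeds $1/8$ in absolute value, and call the other index of $g_t$ its *partner*. Let $I$ be the set of indices that are heavy at some $t>\ell$.

*Step 1: a heavy function is determined by its partner.* Let $\theta$ be heavy at $t$, with partner $\theta'$. Suppose two of $x_1,\dots,x_{t-1}$ had the same value of $u_{\theta'}$ and different values of $u_\theta$. Their values of $g_t$ would differ by more than $\lambda/8$, which is impossible. So on this prefix, $u_\theta$ is a function of $u_{\theta'}$.

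*Step 2: $|I|\ge\ell/8$.* Consider the at most $8|I|$ indicators $\mathbf 1\{u_\theta\in U\}$, with $\theta\in I$ and $U\subseteq\{0,\lambda,1\}$. We claim that for each $t>\ell$, two of them agree on $x_1,\dots,x_{t-1}$ and differ at $x_t$.

For $i<t$ we have $g_t(x_t)-g_t(x_i)>1/4$, and indices that are not heavy contribute at most $1/4$ to this difference. So for each $i<t$, some heavy function takes different values at $x_i$ and $x_t$. Fix an index $\theta$ that is heavy at $t$.

- If the value $u_\theta(x_t)$ does not occur on the prefix, take the indicator of that value and the zero indicator.
- Otherwise choose $i<t$ with $u_\theta(x_i)=u_\theta(x_t)$. Then the partner $\theta'$ is heavy and $u_{\theta'}(x_i)\ne u_{\theta'}(x_t)$. By Step 1, the two functions induce the same partition of the prefix. Take $\mathbf 1\{u_\theta=u_\theta(x_i)\}$ and $\mathbf 1\{u_{\theta'}=u_{\theta'}(x_i)\}$.

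This proves the claim. The number of distinct restrictions of the indicators to the prefix therefore increases at each $t>\ell$, so $8|I|\ge\ell$.

*Step 3: union bound.* Assign to each $\theta\in I$ its partner at one time $t>\ell$ at which it is heavy. A loopless directed graph with out-degrees at most one is 3-colorable. Hence there are $m=\lceil\ell/24\rceil$ indices in $I$ whose partners all lie outside these $m$ indices.

There are at most $(27N^2)^m$ choices of these indices, their partners, and the maps in Step 1. Fix a choice and condition on all functions other than the $m$ chosen ones. Each chosen function must equal a prescribed vector on the first $\ell$ points and be nonzero somewhere on the sequence. This has probability at most $\varpi^m$. Summing over all choices and sequences gives at most
$$
|\mathcal X|^{2\ell}(27N^2\varpi)^{\ell/24}\le(27N^{-48})^{\ell/24}\le0.1.\qquad\square
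$$

**Lemma A.2.** Some realization in Section 4.1 has the following properties.

1. The sets are nonempty and satisfy (1).
2. Strong sequences for the functions $\mathbf 1_{S_\theta}$ have length $O(C\log(Nn))$.
3. The class $\{\alpha+\beta u_\theta:\alpha,\beta\in\mathbb R,\ \theta\in[N]\}$ has eluder dimension $O(C\lambda^{-2}\log^2(Nn))$ at every scale.

*Proof.* Chernoff bounds give
$$
\Pr\big[|S_j|<\tfrac n{2C}\big]\le e^{-n/(8C)}\le N^{-8},\qquad
\Pr\big[|S_j\cap S_\theta|>\tfrac{2n}{C^2}\big]\le e^{-n/(3C^2)}\le N^{-8}.
$$
So property 1 fails with probability at most $0.1$.

On $\ell$ distinct points, $\mathbf 1_{S_\theta}$ equals a given vector with probability at most $(1-1/C)^\ell$. By Lemma A.1, property 2 fails with probability at most $0.1$.

For property 3, we apply Lemma A.1 to two types of sequences of distinct points $(y,j)$.

- *All points have the same $y$.* If $u_\theta$ is nonzero somewhere on the sequence, then $y\in S_\theta$. Given $y\in S_\theta$, at least $\ell-1$ of its first $\ell$ values are independent and uniform on $\{0,\lambda\}$. The probability in Lemma A.1 is at most $2^{1-\ell}$, so some $\ell_1=O(\log(Nn))$ suffices.
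- *All points have different $y$.* The values of $u_\theta$ are independent, and each takes any given value with probability at most $1-1/(2C)$. So some $\ell_2=O(C\log(Nn))$ suffices.

Fix a realization that avoids all four failure events. Any $4\ell_1\ell_2$ distinct points contain $2\ell_1$ points of the first type or $2\ell_2$ of the second. Hence strong sequences for $(u_\theta)$ are shorter than $4\ell_1\ell_2$.

Now take an eluder sequence at any scale. Normalize its witnesses so that $g_t(x_t)=1$ and $\sum_{i<t}g_t(x_i)^2\le1$. Join $t$ to each $i<t$ with $|g_t(x_i)|>\lambda/16$. Each index has at most $256/\lambda^2$ earlier neighbors, so greedy coloring uses at most $1+256/\lambda^2$ colors. Each color class is a strong sequence, which proves property 3. $\square$

### A.2 Proof of Theorem 1

Let $c_1\le1/64$ be a small absolute constant, and set
$$
C=\frac{c_1\sqrt D}{\Lambda},\qquad \lambda^2=\frac{\Lambda\sqrt D}{d}.
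$$
If $c$ is small enough in terms of $c_1$, then $C\ge4$ and $\lambda\le1/2$. Let $\varepsilon$ be the largest number in $(0,\zeta/100]$ with $(C/\lambda)\varepsilon^{2-1/p}\le1$, and set
$$
\tau=\frac C\lambda\,\varepsilon^{2-1/p},\qquad \rho=C\varepsilon,\qquad
N=\Big\lceil\frac{100K}\tau\Big\rceil,\qquad M=\Big\lceil\frac{100K^2}{\tau\rho}\Big\rceil .
$$
Since $1\le2-1/p\le3/2$, we have $\tau\lambda\le\rho$ and $\varepsilon^{3/2}\le\lambda/C$. The second inequality gives $\rho^3\le C\lambda^2=c_1D/d\le1/64$. Thus $\rho\in[\tau\lambda,1/4]$, as Section 4.2 requires. Also $\tau\ge(\zeta/100)^{3/2}$, so $\log(NnG)=O(\Lambda)$.

**Lemma A.3 (Complexity).** For small enough $c_1$, the class (3) has $\log_2|\mathcal F|\le D$ and $\dim_E(\mathcal F)\le d$.

*Proof.* We have $|\mathcal F|\le N(3G+1)^{n+2}$, so $\log_2|\mathcal F|=O(C^2\Lambda^2)=O(c_1^2D)$.

Subsequences of eluder sequences are eluder sequences, so we can count each kind of state separately.

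- At $s_1$, differences are linear in the feature $\mathbf 1_{S_j}/|S_j|$, with parameter norm at most $3\sqrt n$. Their nonzero values have magnitude at least $1/(nG)$. Lemma C.1 allows $O(n\Lambda)=O(c_1^2D)$ points.
- At the middle states, the functions have the form $\alpha+\beta u_\theta(y,j)$. Lemma A.2 allows $O(C\Lambda^2/\lambda^2)=O(c_1d)$ points.
- Each of $\mathsf{win}$ and $\mathsf{lose}$ occurs at most once. $\square$

**Lemma A.4 (Misspecification).** Every environment $(\theta,Z)$ with $|Z|\le2\rho M$ satisfies Assumption 1.

*Proof.* Given $V:\mathcal S\to[0,3]$, use (3) with the true $\theta$, with $v_0=V(\mathsf{lose})$, and with $v_1=V(\mathsf{win})$. Let $w(y)$ be the average of $V(y,z)$ over $z\notin Z$ if $y\in S_\theta$, and over all $z$ otherwise. Rounding these parameters to $\Gamma$ changes $f$ by at most $\zeta/2$. We bound the error before rounding.

At $(s_1,\theta)$ the error is zero. The two averages of $V(y,\cdot)$ differ by at most $3|Z|/M\le6\rho$. By (1), the error at $(s_1,j)$ for $j\ne\theta$ is at most $24\rho/C=24\varepsilon$.

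At the second step, the error vanishes unless $(y,z)\in S_\theta\times Z$. This event is impossible after action $\theta$. After any other action it has probability at most $(4/C)(2\rho)=8\varepsilon$. By (2), the error is at most $3\tau\lambda/(2\rho)=\frac32\varepsilon^{1-1/p}$. Its $L_p$ norm under any policy is therefore at most $12\varepsilon$.

At the third step the error is zero. After rounding, the $L_p$ error at each step is at most $24\varepsilon+\zeta/2\le\zeta$. $\square$

*Proof of Theorem 1.* Draw $\theta$ uniformly, and include each label in $Z$ independently with probability $\rho$. By Chebyshev's inequality,
$$
\Pr[|Z|>2\rho M]\le\frac1{\rho M}\le\frac\tau{100}.
$$
On this event, define the transition from $(s_1,\theta)$ arbitrarily.

Consider the null MDP in which every action $j$ at $s_1$ leads uniformly to $S_j\times[M]$, and every middle state leads to $\mathsf{win}$ with probability $1/2$. In the true interaction, reveal whether a label belongs to $Z$ only when this is first needed.

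Suppose that action $\theta$ has not been played at steps 1 or 2 and that no label has repeated. Then the current label's membership in $Z$ is a Bernoulli$(\rho)$ variable independent of the learner's observations and actions. The average of (2) is therefore exactly $1/2$. So the true and null interactions can be coupled until $\theta$ is played or a label repeats.

The null interaction is independent of $\theta$. Hence the coupling fails with probability at most $2K/N+K^2/M\le3\tau/100$. Conditioned on $|Z|\le2\rho M$, the expected total reward is thus at most
$$
K\,\frac{1/2+3\tau/100}{1-\tau/100}\le K\Big(\frac12+\frac\tau4\Big).
$$
Playing $\theta$ twice has value $1/2+\tau/2$. Some admissible environment therefore has expected regret at least $K\tau/4$. Finally,
$$
\tau=\min\Big\{1,\ \frac{c_1d^{1/2}D^{1/4}}{\Lambda^{3/2}}\Big(\frac\zeta{100}\Big)^{2-1/p}\Big\}.\qquad\square
$$

### A.3 Proof of Theorem 2

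Use Section 4.3 with $N=100K$, $C=c_1d/\Lambda$ and $\tau=\min\{1,(C/4)^{1/p}\zeta\}$. For small $c$ we have $C\ge4$. The value of $\lambda$ plays no role, and we take $\lambda=1/2$.

Every $V\in\mathcal V$ has $V(\mathsf{lose})=0$ and $V(\mathsf{win})\in\{0,1\}$. A difference in $\mathcal F-\mathcal F$ thus equals
$$
\tau V(\mathsf{win})\big(\mathbf 1_{S_\theta}(y)-\mathbf 1_{S_{\theta'}}(y)\big)
$$
at the middle state $(j,y)$, and it vanishes at all other states. Every point of an eluder sequence is therefore at a middle state and has $V(\mathsf{win})=1$. Witnesses take values in $\{0,\pm\tau\}$, so they vanish on earlier points. The $y$-coordinates then form a strong sequence for the functions $\mathbf 1_{S_\theta}$. By Lemma A.2, $\dim_E(\mathcal F)=O(C\Lambda)\le d$ for small $c_1$.

In environment $\theta$, take $\bar P=P_\theta$. The error is at most $\tau$, and it occurs only at states $(j,y)$ with $j\ne\theta$ and $y\in S_\theta$. By (1), its $p$-th moment under any policy is at most $4\tau^p/C\le\zeta^p$.

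Until $\theta$ is played at $s_1$, the observations do not depend on $\theta$. For uniform $\theta$, this action is ever played there with probability at most $K/N$. Every episode with another first action has regret $\tau$. So some environment has expected regret at least $0.99K\tau$. $\square$

## Appendix B. Analysis of the Elimination Algorithm

We may assume $\zeta\le1/2$, since otherwise the claim is trivial. Lemma C.2 lets us replace the class by a finite subclass with $\log|\mathcal F|=\widetilde O(d)$, at the cost of doubling $\zeta$. In case (c), the eluder bound needed for this comes from Lemma C.1. We keep the same notation.

Each error function $\xi$ in Assumption 1 or 2 satisfies
$$
\mathbb E_{d_h^\pi}|\xi|^p\le H\zeta^p\le\eta^p\qquad\text{for all }\pi,h.\tag{4}
$$

To estimate the value-based scores, collect episodes for each $h$ and each $i,j\le k$ that follow $\pi^i$ before step $h$ and $\pi^j$ from then on. A score is the sum over $j$ of the mean of $\psi\cdot\mathbf 1\{j\text{ is the index selected at }s\}$ on these episodes. These variables are bounded by $O(H^2)$, and there are at most $|\mathcal F|^4$ choices of $(Q_h,Q_{h+1},g)$. The model-based scores are plain averages under $\pi^k$.

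By Hoeffding's inequality and a union bound, $\mathrm{poly}(T,d,H,1/\zeta,\log(1/\delta))$ episodes make all estimates accurate with probability $1-\delta$. We work on this event.

For a step $h$, let $\mu_k$ be the law of $s_h$ under $\pi^k$. Let $\nu_k$ be the law of $(s_h,a_h)$ in the value-based case, and of $(s_h,a_h,V_{h+1}^k)$ in the model-based case.

**Lemma B.1.** Suppose that all of $\pi^1,\dots,\pi^T$ have suboptimality greater than $H\Delta+2H\eta$. Then there are a step $h$ and at least $T/H$ rounds $k$, with functions $g_k\in\mathcal F-\mathcal F$, such that
$$
\mathbb E_{\nu_k}g_k\ge\Delta,\qquad \mathbb E_{\nu_i}|g_k|^p\le20\eta^p\quad(i<k).\tag{5}
$$
In the value-based case, the function $G_k(s)=\max_{j<k}|g_k(s,\pi_h^j(s))|$, with $G_1=0$, also satisfies
$$
\mathbb E_{\mu_i}G_k^p\le20\eta^p\qquad(i<k).\tag{6}
$$

*Proof.* For any candidate, write $Q_h-r-PV_{h+1}=g+\xi_h$. Here $g=Q_h-f_{V_{h+1}}$ in the value-based case, and $g=f_{P'}-f_{\bar P}$, evaluated at $V_{h+1}$, in the model-based case. The remainder $\xi_h$ satisfies (4).

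There is a *reference candidate* with $g=0$ at all steps. It is defined backwards by $\bar Q_h=f_{\bar V_{h+1}}$ in the value-based case, and it is $\bar P$ in the model-based case.

Considering whether $|\xi|\le|v|/4$ shows that $|v|^{p-1}|\xi|\le|v|^p/4+4|\xi|^p$ for $v\neq0$. Hence
$$
\psi(v,\xi)\le4|\xi|^p,\qquad \psi(v,v+\xi)\ge\tfrac12|v|^p-4|\xi|^p .
$$
Since $\psi$ is affine in its second argument, that argument can be replaced in a score by its conditional mean. The first inequality and (4) show that the reference has true scores at most $4\eta^p$, so it is never deleted.

A survivor has true scores at most $6\eta^p$. By the second inequality, its own function $g$ satisfies $\mathbb E|g|^p\le20\eta^p$ in every earlier test indexed by $g$. This gives (6) and the second part of (5).

Next, with $a=\pi_h^*(s)$, and using $V_h^*\le H$,
$$
(V_h^*-\bar V_h)_+(s)\le(Q_h^*-\bar Q_h)_+(s,a)\le|\xi_h(s,a)|+P(V_{h+1}^*-\bar V_{h+1})_+(s,a).
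$$
Unrolling along $\pi^*$ gives $V_1^k(s_1)\ge\bar V_1(s_1)\ge V_1^*(s_1)-H\eta$. Unrolling $V_h^k(s)\le Q_h^k(s,\pi_h^k(s))$ along $\pi^k$ gives
$$
V_1^k(s_1)-V_1^{\pi^k}(s_1)\le\sum_h\mathbb E_{d_h^{\pi^k}}\big[Q_h^k-r-PV_{h+1}^k\big].
$$
The terms $\xi_h$ contribute at most $H\eta$ to this sum. So in every round, the candidate's function $g$ has mean at least $\Delta$ at some step. Choose the most frequent step. $\square$

**A common level.** Suppose $\Delta\ge2\zeta$, and put $L=\lceil\log_2(2(H+1)/\zeta)\rceil$. As $\tau$ ranges over $2^a\Delta/2$ for $0\le a<L$,
$$
\mathbb E|g|\le\Delta/2+\sum_\tau\tau\Pr[|g|>\tau].
$$
Hence at least $T/(HL)$ of the rounds in Lemma B.1 share a level $\tau\in[\zeta,H+1]$ with
$$
\nu_k(|g_k|>\tau)\ge q:=\frac{\Delta}{2L\tau}.\tag{7}
$$
In particular $q\le1$. We call these rounds *retained*.

The next lemma uses the fact that Assumption 1 covers every function $V$. Put
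$$
t=\lceil\log_2|\mathcal F|\rceil+2,\qquad R_0=\sqrt{2t\log(8t^2/\zeta)},\qquad R=\lceil5R_0\rceil .
$$

**Lemma B.2 (Hiding among states).** Under Assumption 1, let $\mu_1,\dots,\mu_t$ be the step-$h$ state distributions of any $t$ policies, and let $\gamma\ge\zeta$. If sets $U_1,\dots,U_t$ satisfy $\mu_i(U_k)\le\gamma$ for all $i<k$, then $\mu_i(U_i)<R\gamma$ for some $i$.

*Proof.* If $h=1$, the distributions coincide and $\mu_2(U_2)\le\gamma$. Let $h\ge2$. For $\sigma\in\{\pm1\}^t$, put $X_\sigma=\sum_k\sigma_k\mathbf 1_{U_k}$, and let $Y_\sigma$ be its truncation to $[-R_0,R_0]$. Call $\sigma$ *good* if
$$
\sum_i\mathbb E_{\mu_i}|X_\sigma-Y_\sigma|\le\zeta
\qquad\text{and}\qquad
\Big|\sum_{k>i}\sigma_k\mu_i(U_k)\Big|\le R_0\gamma\ \text{ for all }i .
$$
For uniform $\sigma$, Hoeffding's inequality gives $\Pr[|X_\sigma(s)|>R_0]\le\zeta/(4t^2)$ at every state. The first sum thus has expectation at most $\zeta/4$, and the first condition fails with probability at most $1/4$. The second fails with probability at most $t\cdot\zeta/(4t^2)\le1/4$, again by Hoeffding. So there are at least $2^{t-1}>|\mathcal F|$ good vectors.

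Apply Assumption 1 to $V_\sigma=\frac H2(1+Y_\sigma/R_0)$. Two distinct good vectors $\sigma,\sigma'$ must have the same approximator. By (4) at step $h-1$, we get $|\mathbb E_{\mu_i}(V_\sigma-V_{\sigma'})|\le2\eta$ for all $i$. Therefore
$$
|\mathbb E_{\mu_i}(X_\sigma-X_{\sigma'})|\le4R_0\zeta+2\zeta .
$$
At the first coordinate $i$ where $\sigma$ and $\sigma'$ differ, the left side is at least $2\mu_i(U_i)-2R_0\gamma$. Hence $\mu_i(U_i)\le4R_0\gamma<R\gamma$. $\square$

**Lemma B.3 (Hiding among states and actions).** In case (a), set
$$
J=\Big\lceil\frac{2d+1}R\Big\rceil,\qquad \ell=t\Big\lceil1+\frac J\zeta\Big\rceil,\qquad
\Delta=160L\eta\max\{R,\ \sqrt{2J}\,R^{1/p}\}.
$$
Then fewer than $t+R\ell$ rounds are retained.

*Proof.* Suppose otherwise. Put $\gamma=q/(4R)$ and $\lambda=(20/\gamma)^{1/p}\eta$. From $\tau\le2H$, $q\le1$ and (7),
$$
\gamma\ge\zeta,\qquad \lambda\le\frac{80R^{1/p}\eta}q\le\frac\tau{\sqrt{2J}}.\tag{8}
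$$

*Step 1: states where only the new action has a large error.* By (6) and Markov's inequality, $\mu_i(G_k>\lambda)\le\gamma$ for $i<k$. By Lemma B.2, fewer than $t$ retained rounds have $\mu_k(G_k>\lambda)\ge R\gamma=q/4$. Discard them. For each remaining round, the set
$$
A_k=\{s:\ |g_k(s,\pi_h^k(s))|>\tau,\ \ G_k(s)\le\lambda\}
$$
has $\mu_k(A_k)\ge3q/4$. Divide the first $R\ell$ remaining rounds into $R$ consecutive blocks of length $\ell$.

*Step 2: these sets overlap.* Call a state *popular* for a block if it lies in at least $J$ of that block's sets $A_k$. We claim that for some round $i$ of the block, $\mu_i$ gives mass at least $q/2$ to the popular states.

If not, let $U_k$ be $A_k$ with the popular states removed. Then $\mu_k(U_k)\ge q/4=R\gamma$ for all $k$ in the block. Also $\sum_k\mu_i(U_k)\le J$ for each $i$, so at most $J/\zeta$ rounds $k$ have $\mu_i(U_k)>\gamma$. Repeatedly select the earliest available round $i$ and remove these rounds $k$. By the choice of $\ell$, at least $t$ rounds are selected, and they contradict Lemma B.2.

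*Step 3: an eluder sequence.* For each block $b$, independently draw a state $y_b$ from the distribution found in Step 2, conditioned on being popular. Mark the first $J$ rounds $k$ of the block with $y_b\in A_k$. For any fixed round $k$ in block $b$, (6) gives
$$
\mathbb E\sum_{b'<b}G_k(y_{b'})^p\le\frac{40R\eta^p}q=\frac{\lambda^p}2 .
$$
So the event $\sum_{b'<b}G_k(y_{b'})^p\le\lambda^p$ has probability at least $1/2$. It is independent of $y_b$, and hence of whether $k$ is marked. For some outcome, this event therefore holds for at least $RJ/2>d$ marked rounds.

List those rounds in order, with points $x_k=(y_b,\pi_h^k(y_b))$. Since $p\le2$, each has $\sum_{b'<b}G_k(y_{b'})^2\le\lambda^2$. Every block contributes at most $J$ points, so by (8),
$$
\sum_{\text{listed }j<k}g_k(x_j)^2\le J\,G_k(y_b)^2+J\sum_{b'<b}G_k(y_{b'})^2\le2J\lambda^2\le\tau^2<g_k(x_k)^2 .
$$
This is an eluder sequence of length greater than $d$ at scale $\tau\ge\zeta$, a contradiction. $\square$

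*Proof of Theorem 3.* In each case we choose $\Delta=\widetilde O(\kappa\eta)$ and a polynomial $T$ for which the conclusion of Lemma B.1 is impossible. The output then has suboptimality at most $H\Delta+2H\eta+2\zeta=\widetilde O(H^2\kappa\zeta)$.

**(a)** Take $\Delta$ from Lemma B.3 and $T=HL(t+R\ell)$. We have $R=\widetilde O(\sqrt D)$ and $D\le d$, so
$$
\Delta=\widetilde O\big(\eta\,(R+\sqrt d\,R^{1/p-1/2})\big)=\widetilde O\big(\eta\,d^{1/2}D^{\frac1{2p}-\frac14}\big).
$$

**(b)** Take $\Delta=160L\eta d^{1/p}$ and $T=HL(2d+1)$, and consider $2d+1$ retained rounds. For each, independently draw $x_k$ from $\nu_k$ conditioned on $|g_k|>\tau$. Since $q\tau^p\ge(q\tau)^p\ge80d\eta^p$, (5) gives
$$
\mathbb E\sum_{i<k}|g_k(x_i)|^p\le\frac{40d\eta^p}q\le\frac{\tau^p}2,
$$
where the sum is over these rounds. For some outcome, the sum is at most $\tau^p$ in more than $d$ of the rounds. As $p\le2$, their points form a $\tau$-eluder sequence, a contradiction.

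**(c)** Let $T_0$ be the least integer above $c_0d\log(2+2W/\zeta)$, with $c_0$ from Lemma C.1. Take $\Delta=20\eta\sqrt{T_0}$ and $T=HT_0$. Write $g_k=\langle w_k,\phi\rangle$ and $\phi_i=\mathbb E_{\nu_i}\phi$. By (5), there are $T_0$ rounds with $\langle w_k,\phi_k\rangle\ge\Delta$ and $|\langle w_k,\phi_i\rangle|\le20\eta$ for $i<k$. Since $\|w_k\|_2\le2W$, this contradicts Lemma C.1. $\square$

## Appendix C. Auxiliary Lemmas

Both lemmas are standard. The first is the elliptical potential argument used by Russo and Van Roy (2013).

**Lemma C.1.** Let $\phi_k,w_k\in\mathbb R^n$, for $k\le T$, satisfy $\|\phi_k\|_2\le1$, $\|w_k\|_2\le W$ and
$$
\langle w_k,\phi_k\rangle^2\ge\max\Big\{\varepsilon^2,\ \sum_{i<k}\langle w_k,\phi_i\rangle^2\Big\}.
$$
Then $T\le c_0n\log(2+W/\varepsilon)$ for an absolute constant $c_0$.

*Proof.* Put $\Sigma_k=(\varepsilon/W)^2I+\sum_{i<k}\phi_i\phi_i^\top$. Then $w_k^\top\Sigma_kw_k\le2\langle w_k,\phi_k\rangle^2$, so Cauchy–Schwarz gives $\phi_k^\top\Sigma_k^{-1}\phi_k\ge1/2$. The determinant thus grows by a factor of at least $3/2$ at each step. Bounding it by the trace gives $(3/2)^T\le(1+TW^2/(n\varepsilon^2))^n$, which implies the claim. $\square$

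**Lemma C.2.** A class with values in $[0,B]$ and $\dim_E(\mathcal F,\zeta)\le d$ has a sup-norm $\zeta$-cover consisting of at most $(1+B\sqrt d/\zeta)^d$ of its members.

*Proof.* Take a maximal $\zeta$-eluder sequence. It has at most $d$ points. By maximality, two functions that differ by at most $\zeta/\sqrt d$ on these points differ by at most $\zeta$ everywhere. Group the functions by their values on the sequence, rounded down to multiples of $\zeta/\sqrt d$, and keep one function from each group. $\square$
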